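# A note on a short proof of the existence of zeroes of convexly regularized sums of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $T_1,T_2$ be maximal monotone operators on a reflexive real Banach space with $\operatorname{dom}T_1\cap\operatorname{int}\operatorname{dom}T_2\neq\emptyset$, and let $D$ be a convex regularization associated to $\operatorname{dom}T_2$. Burachik, Scheimberg and Silva proved that $T_1+T_2+\partial D$ has a unique zero if $0\in\overline{\operatorname{rge}(T_1+T_2)}$ and $\nabla D$ satisfies a boundary condition. We give a short proof in which the zero is a Lagrange multiplier of a linearly constrained convex problem. It rests on Fenchel duality and uses no sum, surjectivity or range theorem for monotone operators. It also shows that the boundary condition can be dropped.

*Keywords:* Maximal monotone operators; Convex regularization; Legendre functions; Fitzpatrick function; Fenchel duality

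## 1. Introduction

Throughout, $X$ is a reflexive real Banach space and $\langle v,x\rangle$ is the value of $v\in X^*$ at $x\in X$. An operator $T:X\rightrightarrows X^*$ is maximal monotone when, for all $(x,v)\in X\times X^*$,

$$v\in T(x)\iff \langle v-u,x-y\rangle\ge 0\ \text{ for all }(y,u)\in\operatorname{gph}T. \tag{1}$$

We fix two maximal monotone operators $T_1,T_2$, put $\Omega:=\operatorname{int}\operatorname{dom}T_2$, and always assume that

$$\operatorname{dom}T_1\cap\Omega\neq\emptyset. \tag{2}$$

Proximal-like methods for finding a zero of $T_1+T_2$ lead to the inclusion

$$0\in T_1(x)+T_2(x)+\partial D(x), \tag{3}$$

where $D$ is a convex regularization associated to $\operatorname{dom}T_2$ (see Section 2). The main theorem of Burachik, Scheimberg and Silva [7, Theorem 8] says that (3) has a unique solution if $0\in\overline{\operatorname{rge}(T_1+T_2)}$ and

$$\sup_{z\in\Omega}\,\langle\nabla D(z)-\nabla D(y),w-z\rangle<\infty\quad\text{for all }y\in\Omega,\ w\in\operatorname{dom}T_2. \tag{4}$$

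It adds that (4) holds when $D$ is finite on $\operatorname{dom}T_2$.

Their proof applies the range lemma of Brézis and Haraux [5], in Reich's form [10], to $T_1+T_2+\partial D$. The lemma needs this operator to be maximal, which in turn takes the maximality of $\partial D$ and two applications of Rockafellar's sum theorem [12]. The recent treatment of ranges of sums in [6] also starts from that lemma and from maximality of the sum.

The proof below uses none of these results. We give each of the three summands its own pair of variables and tie the pairs together by a linear constraint. The multiplier of the constraint solves (3). Condition (4) is never needed, because $D$ only has to be finite at interior points of a segment whose endpoint may lie on the boundary of $\Omega$.

The method of applying Fenchel duality to Fitzpatrick's function [8] is due to Simons and Zălinescu [14,15]; see also [13,16]. The closest earlier results of this kind are the criteria for a sum of two maximal monotone operators to have a zero, or to be onto, of Borwein [2, Theorem 4.5], Zălinescu [17, Lemma 1], Martínez-Legaz [9], and Boţ and Grad [4]. Applying those criteria to (3) requires first merging two summands by the sum theorem, and then verifying a qualification condition. Our contribution is to treat all three summands at once and to verify the qualification condition by an explicit convex combination.

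## 2. Convex regularizations

We recall the setting of [7].

**Definition 1** [1, Definition 5.2]. A proper convex lower semicontinuous function $f:X\to(-\infty,+\infty]$ is *Legendre* if

- (a) $\partial f$ is single valued and locally bounded on its domain, and
- (b) $\operatorname{rge}\partial f$ is open and $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$.

As recorded in [7, Definition 1], the openness in (b) is an equivalent way of requiring that $(\partial f)^{-1}$ be locally bounded on its domain.

**Definition 2** [7, Definition 2]. Suppose that $C\subset X$ has nonempty convex interior. A *convex regularization associated to $C$* is a Legendre function $D$ that satisfies $\operatorname{int}\operatorname{dom}D=\operatorname{dom}\partial D=\operatorname{int}C$ and has a minimizer in $\operatorname{int}C$.

From now on $D$ is a convex regularization associated to $\operatorname{dom}T_2$, and $\nabla D(x)$ is the only element of $\partial D(x)$ for $x\in\Omega$. Since $D$ has a minimizer, and the conjugate $D^*$ is finite at every subgradient of $D$,

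$$0\in\operatorname{rge}\partial D\subset\operatorname{int}\operatorname{dom}D^*. \tag{5}$$

Moreover, $D$ is strictly convex on the convex set $\Omega=\operatorname{dom}\partial D$. Hence $\partial D$ is strictly monotone, so is $T_1+T_2+\partial D$, and (3) has at most one solution.

## 3. Existence of solutions for arbitrary convex regularizations

We use the Fenchel–Young inequality with its equality case, the identity $f^{**}=f$, and the following textbook multiplier rule.

**Lemma 3** (Fenchel duality). *Let $Z,Y$ be Banach spaces, $\Phi:Z\to(-\infty,+\infty]$ a convex lower semicontinuous function, and $L:Z\to Y$ a continuous affine map. Assume that*

- (i) *$\Phi(z)\ge0$ whenever $L(z)=0$;*
- (ii) *every element of $Y$ has a positive multiple in $L(\operatorname{dom}\Phi)$.*

*Then there is $\lambda\in Y^*$ such that $\Phi(z)\ge\langle\lambda,L(z)\rangle$ for all $z\in Z$.*

Writing $L(z)=Az-c$ with $A$ linear, this is [3, Theorem 4.4.3] for $\Phi$, $A$ and the indicator function of $\{c\}$. Assumption (ii) is the core condition of that theorem.

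For a maximal monotone operator $T$, put

$$e_T(x,v):=\inf_{(y,u)\in\operatorname{gph}T}\langle v-u,x-y\rangle,\qquad F_T(x,v):=\langle v,x\rangle-e_T(x,v).$$

Then (1) says that

$$e_T(x,v)\le0,\quad\text{with equality if and only if }v\in T(x). \tag{6}$$

Thus $F_T(x,v)\ge\langle v,x\rangle$, with equality on $\operatorname{gph}T$. The function $F_T$ is Fitzpatrick's function. It is convex and lower semicontinuous, being the supremum of the continuous affine functions $(x,v)\mapsto\langle u,x\rangle+\langle v,y\rangle-\langle u,y\rangle$.

The next fact goes back to Rockafellar [11]. We include a proof.

**Lemma 4.** *If $y\in\operatorname{dom}T_2$ and $0<t<1$, then $(1-t)y+t\Omega\subset\Omega$.*

**Proof.** The set $U:=(1-t)y+t\Omega$ is open, so it suffices to show that every $x\in U$ lies in $\operatorname{dom}T_2$. By convexity, the projection of $\operatorname{dom}F_{T_2}$ onto $X$ contains $U$. So Lemma 3 applies to $\Phi(z,v):=F_{T_2}(z,v)-\langle v,x\rangle$ and $L(z,v):=z-x$. It gives $p\in X^*$ with $\langle v,z-x\rangle\ge\langle p,z-x\rangle$ for all $(z,v)\in\operatorname{gph}T_2$. By (1), $p\in T_2(x)$. $\square$

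We now come to the existence argument.

**Proposition 5.** *Assume (2). Let $f:X\to(-\infty,+\infty]$ be convex, lower semicontinuous and finite on $\Omega$. If $-u\in\operatorname{int}\operatorname{dom}f^*$ for some $u\in\operatorname{rge}(T_1+T_2)$, then $T_1+T_2+\partial f$ has a zero.*

**Proof.** For $z=(x_i,v_i)_{i=1}^3\in(X\times X^*)^3$, define

$$\begin{aligned}
\Phi(z)&:=F_{T_1}(x_1,v_1)+F_{T_2}(x_2,v_2)+f(x_3)+f^*(v_3),\\
L(z)&:=(x_1-x_3,\ x_2-x_3,\ v_1+v_2+v_3)\in X\times X\times X^*.
\end{aligned}$$

If $L(z)=0$, then $\Phi(z)\ge\sum_i\langle v_i,x_i\rangle=0$. This is assumption (i) of Lemma 3. Two steps remain.

*Step 1. Assumption (ii) holds.*

Write $u=u_1+u_2$ with $u_i\in T_i(y)$, and fix $a_1\in\operatorname{dom}T_1\cap\Omega$. Let $(h_1,h_2,k)\in X\times X\times X^*$. After multiplying this triple by a small positive number, we may assume that $a_3:=a_1-h_1$ and $a_2:=a_3+h_2$ lie in $\Omega$. Choose $b_i\in T_i(a_i)$ for $i=1,2$. For $0<t<1$, define $z$ by

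$$\begin{aligned}
(x_i,v_i)&:=(1-t)(y,u_i)+t(a_i,b_i)\qquad(i=1,2),\\
(x_3,v_3)&:=\big((1-t)y+ta_3,\ tk-v_1-v_2\big).
\end{aligned}$$

Then $L(z)=t(h_1,h_2,k)$. The first two terms of $\Phi(z)$ are finite by convexity. The third is finite because $x_3\in\Omega$, by Lemma 4. The fourth is finite for small $t$, because $v_3\to-u$ as $t\to0$.

*Step 2. The multiplier gives a zero.*

As $X$ is reflexive, Lemma 3 provides a multiplier $\lambda=(p_1,p_2,x)\in X^*\times X^*\times X$. With $p_3:=-p_1-p_2$, its conclusion reads

$$\Phi(z)\ge\sum_{i=1}^3\big(\langle p_i,x_i\rangle+\langle v_i,x\rangle\big)\quad\text{for all }z.$$

Take $(x_i,v_i)\in\operatorname{gph}T_i$ for $i=1,2$, so that $F_{T_i}(x_i,v_i)=\langle v_i,x_i\rangle$. The inequality becomes

$$\sum_{i=1}^2\langle p_i-v_i,x-x_i\rangle\ \ge\ \big[\langle p_3,x_3\rangle-f(x_3)\big]+\big[\langle v_3,x\rangle-f^*(v_3)\big]-\langle p_3,x\rangle.$$

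Now take the infimum over the two graphs on the left, and the supremum over $x_3$ and $v_3$ on the right. Together with (6) and the Fenchel–Young inequality, this yields

$$0\ \ge\ e_{T_1}(x,p_1)+e_{T_2}(x,p_2)\ \ge\ f^*(p_3)+f(x)-\langle p_3,x\rangle\ \ge\ 0.$$

Equality therefore holds throughout. Hence $p_1\in T_1(x)$, $p_2\in T_2(x)$ and $p_3\in\partial f(x)$, while $p_1+p_2+p_3=0$. $\square$

The following statement contains both assertions of [7, Theorem 8]. Its first part does not assume (4).

**Theorem 6.** *Assume (2), and let $D$ be a convex regularization associated to $\operatorname{dom}T_2$.*

- (a) *If $0\in\overline{\operatorname{rge}(T_1+T_2)}$, then (3) has exactly one solution.*
- (b) *If $D$ is finite on $\operatorname{dom}T_2$, then (4) holds.*

**Proof.** (a) By (5), $-\operatorname{int}\operatorname{dom}D^*$ is a neighborhood of $0$, so it meets $\operatorname{rge}(T_1+T_2)$. Proposition 5 with $f=D$ gives a solution. Uniqueness was shown in Section 2.

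(b) Adding the gradient inequalities $\langle\nabla D(z),w-z\rangle\le D(w)-D(z)$ and $\langle\nabla D(y),z-y\rangle\le D(z)-D(y)$ gives

$$\langle\nabla D(z)-\nabla D(y),w-z\rangle\le D(w)-D(y)-\langle\nabla D(y),w-y\rangle.$$

This bound is finite and independent of $z$. $\square$

Part (a) covers regularizations that (4) excludes. For example, let $X=\mathbb R$, let $T_2$ be the normal cone operator of $[0,\infty)$, and let $D(x)=x+1/x$ for $x>0$ and $D(x)=+\infty$ otherwise. This is a convex regularization associated to $[0,\infty)$. For $y=1$ and $w=0$, the expression in (4) equals $1/z-z$, which is unbounded above.

Proposition 5 also gives an exact criterion, which includes [7, Theorem 5].

**Corollary 7.** *Assume (2), and let $D$ be a convex regularization associated to $\operatorname{dom}T_2$. Then (3) is solvable if and only if $0\in\operatorname{rge}(T_1+T_2)+\operatorname{rge}\partial D$. In particular, it is solvable when $\operatorname{rge}\partial D=X^*$.*

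**Proof.** Necessity is immediate. Sufficiency follows from (5) and Proposition 5. For the last assertion, note that $\operatorname{rge}(T_1+T_2)\ne\emptyset$ by (2). $\square$

## 4. Existence of solutions for problems with a finite gap

The remaining existence result of Burachik, Scheimberg and Silva [7, Theorem 9] assumes that the gap function

$$h(a):=\sup\{\langle v,a-x\rangle\mid v\in(T_1+T_2)(x)\}$$

is finite on $\operatorname{dom}T_1\cap\operatorname{dom}T_2$. They prove it by a separate coercivity argument. Once (4) is removed, it follows from Theorem 6, and finiteness at one point is enough.

**Corollary 8.** *Assume (2), and let $D$ be a convex regularization associated to $\operatorname{dom}T_2$. If $h(a)<\infty$ for some $a\in X$, then (3) has exactly one solution.*

**Proof.** Let $\varepsilon>0$ and $f:=\frac\varepsilon2\|\cdot-a\|^2$. Both $f$ and $f^*$ are finite everywhere, so Proposition 5 gives $x\in X$ and $v\in(T_1+T_2)(x)$ with $-v\in\partial f(x)$. This inclusion means that $\|v\|=\varepsilon\|x-a\|$ and $\langle v,a-x\rangle=\varepsilon\|x-a\|^2$. Therefore

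$$\|v\|^2=\varepsilon\langle v,a-x\rangle\le\varepsilon h(a).$$

Letting $\varepsilon\to0$ shows that $0\in\overline{\operatorname{rge}(T_1+T_2)}$, and Theorem 6(a) applies. $\square$
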